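# Web Caching with Changing Access Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study page placement in a metric network of caches when the access pattern changes over a known sequence of periods and loading a page has a cost. Pages have equal size. The costs of loading a page at two caches differ by at most their distance, as they do when pages are fetched from a server. If caches may serve any number of users, we give a randomized algorithm whose expected latency plus loading cost is $O(1/\varepsilon)$ times optimal. It stores at most $(1+\varepsilon)k+O(\varepsilon^{-1}\log(2/\varepsilon))$ pages in a cache of size $k$. Neither bound depends on the number of periods, caches or pages. If each cache also has a bound on its users, then on instances of size $N$ even a $\sqrt N$-approximation must exceed some capacity by a factor above $(\log N)^{1/5}$, unless NP has randomized quasi-polynomial algorithms.

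## 1 Introduction

Web traffic follows the clock, and a placement that suits the morning may be poor at night. Meyerson, Munagala and Plotkin [1] introduced PAGE-PLACEMENT, in which pages are assigned to caches for one known access pattern. For patterns that vary, they suggest solving a separate instance in each period.

This leaves out the cost of getting from one placement to the next. Take two one-page caches at distance 1, and two users who want different pages and trade places between the caches in each of $T$ periods. If a load costs $w$, the separate optima pay $2wT$. Never moving the pages costs at most $2w+2T$. We therefore ask whether all the periods can be planned together, with a loss in cost and capacity that does not grow with the instance. The answer depends on which capacities are present.

First, we consider MULTI-PERIOD-PLACEMENT, in which only memory is bounded. We minimize total latency plus total loading cost. Pages have equal size, and the cost of loading a page is a 1-Lipschitz function of the location. The main example is a page-dependent overhead plus the distance to the page's server. For every $\varepsilon\in(0,1]$ we obtain an expected $O(1/\varepsilon)$-approximation that always stores at most $(1+\varepsilon)k+O(\varepsilon^{-1}\log(2/\varepsilon))$ pages in a cache of size $k$. In particular, a constant memory blowup gives a constant approximation, even for caches that hold one page.

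The algorithm rounds a linear program and has two obstacles to overcome. A copy of a page may be interrupted by copies needed at every smaller distance scale. We show that all these interruptions together cost only a constant factor. Also, over a long horizon, random rounding will overload some cache, and we cannot afford to move an expensive page each time a cheap one arrives. We give a rounding rule that respects the enlarged memory in every outcome. Under this rule an arrival or departure displaces only copies that are no more expensive, and few of them in expectation.

Second, we consider USER-BOUNDED-PLACEMENT, which restores the bound of [1] on the number of users per cache. For a single period, constant blowups give a constant approximation [2]. For many periods we show that no constant blowups suffice unless P = NP. Blowups of $(\log N)^{1/5}$ do not suffice unless NP has randomized quasi-polynomial algorithms. Here $N$ is the total number of caches, pages, users and periods. A lower bound on the blowup, which [1] asked about, thus appears once time is part of the problem.

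### 1.1 Previous Work

Guha and Munagala [2] reduced the logarithmic blowups of [1] to constants. Without user bounds, a single period needs no extra memory: Baev, Rajaraman and Swamy [3] give a 10-approximation, and Etesami [4] a $(1+2e)$-approximation. We know of no earlier constant guarantee for many periods with loading costs. Multistage optimization with switching costs was studied for matroids and matchings in [5]. Online cooperative caching has been studied in other cost models, with blowups that grow with the network [6, 7].

The closest work to Section 3 is by Buchbinder, Levin and Yang [8]. They round a changing fractional clustering online, maintaining disjoint balls and charging their removal to fractional movement. Their rounding loses the logarithm of the aspect ratio. We use the same kind of charge, with the filtering of [9, 10], and remove this loss in the offline setting.

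Section 2 is a metric relative of temporary task assignment [11]. Assigning at random and treating the failures deterministically follows Li and Xian [12] and Krishnaswamy, Li and Suriyanarayana [13]. On unrelated machines, the latter obtain load factor $O(\log\log n/\log\log\log n)$ with constant recourse. Our probing rule draws on history-independent hashing [14] and consistent hashing with bounded loads [15]. Keeping rounding errors below one on a laminar family is familiar from the $k$-server problem [16], and chaining siblings to bound degrees appears in [17].

Section 4 follows the balanced-coloring approach to the hardness of vector scheduling [18, 19]. Our reduction must also withstand replicating the pages and rerouting the users in every period.

### 1.2 Organization of the Paper

Section 2 develops the rounding rule. Section 3 uses it to solve MULTI-PERIOD-PLACEMENT, and Section 4 proves the lower bound. Extensions and open problems follow.

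## 2 The JOB-ASSIGNMENT Problem

We are given a set $C$ of caches in a network with metric $d$. Caches and users may share nodes. A *loading function* is a nonnegative function $f$ on the nodes with $|f(x)-f(y)|\le d(x,y)$.

A *job* $j$ stands for one copy of a page. It has a center $u_j$, a radius $r_j\ge0$, a loading function $f_j$, and a probability distribution $z_j$ on the caches within distance $r_j$ of $u_j$. Its *price* is $\varphi_j=f_j(u_j)+r_j$.

We are given a collection of jobs, numbers $K_c\ge1$, and $\delta\in(0,1/4]$. A set $J$ of jobs is *admissible* if $\sum_{j\in J}z_j(c)\le K_c$ for every cache $c$. For each admissible $J$ we want an assignment $A_J:J\to C$ that puts little more than $K_c$ jobs on $c$, keeps jobs near their centers, and changes little when one job is removed.

### 2.1 Algorithm

For $\rho\ge0$, join every two caches at distance at most $\rho$, and call the resulting components *$\rho$-regions*. All the regions, together with the singletons, form a laminar family in which each non-singleton is partitioned by its children. Let $R_j$ be the $2r_j$-region containing the support of $z_j$.

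**Lemma 1.** *We can find a tree $H$ on $C$, of maximum degree at most 3, in which every $\rho$-region induces a subtree with edges of length at most $2\rho$.*

*Proof.* Root a minimum spanning tree of $C$. Its edges of length at most $\rho$ span exactly the $\rho$-regions. Let the children of $v_0$ be $v_1,v_2,\dots$ in order of distance from $v_0$, and replace each edge $v_iv_0$ by $v_iv_{i-1}$. Doing so at every vertex gives a tree $H$ of maximum degree at most 3.

If $d(v_i,v_0)\le\rho$, the path $v_i,v_{i-1},\dots,v_0$ stays in one $\rho$-region and has edges of length at most $2\rho$. These paths connect the region. As $H$ is a tree, the region induces no other edges. ∎

We make the following choices once, for all sets $J$. Order the jobs by nonincreasing price. Independently, draw a *first choice* $h_j$ from $z_j$ for each job, and a uniform $\theta_{jc}\in[0,1]$ for each job and cache. The *list* of $j$ is $R_j$ in a fixed breadth-first order of $H$ from $h_j$. Put
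$$b_c=3+\left\lceil \frac{16}{\delta}\ln(25K_c)\right\rceil .$$

The *run* on $J$ keeps four numbers $m_c,m'_c,F_c,G_c$ for each cache, initially zero. It processes each $j\in J$ in order, as follows.

1. Go down the list of $j$. Cache $c$ *accepts* $j$ if
$$m_c+\theta_{jc}\le b_c+(1+\delta)F_c-G_c,$$
and *refuses* it otherwise. At the first acceptance, stop, assign $j$ there, and increase $m_c$ by one.
2. If all of $R_j$ refuses, $j$ is *deferred*. Add $z_j$ to $G$, and write $e(A)=\sum_{c\in A}(m'_c-G_c)$. Starting at $R_j$, repeatedly move to the first child with $e<0$, until a singleton $\{c\}$ is reached. Assign $j$ to $c$ and increase $m'_c$ by one.
3. In either case, add $z_j$ to $F$.

The result is $A_J$.

### 2.2 Analysis

We begin with the memory bound, which holds for all random choices.

**Lemma 2.** *Step 2 is well defined. If $J$ is admissible, $A_J$ puts at most $(1+\delta)K_c+b_c+2$ jobs on cache $c$.*

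*Proof.* We claim that between jobs, $e(A)<1$ for every set $A$ in the laminar family. Adding $z_j$ to $G$ lowers $e(R_j)$ by one, making it negative. Since $e$ is additive, a negative non-singleton has a negative child, so the descent succeeds. After the assignment, the sets visited again have $e<1$. Sets containing $R_j$ have no net change, and no other set increases. This proves the claim, and so $m'_c<G_c+1$.

The quantity $(1+\delta)F_c-G_c$ never decreases from one job to the next. Step 1 therefore maintains $m_c\le b_c+1+(1+\delta)F_c-G_c$. Add the two bounds and use $F_c\le K_c$. ∎

Next we show that refusals have only local effects. From now on, connected sets and components are taken in $H$.

**Lemma 3.** *Suppose a set $Z^+$ contains every cache that refuses some job during a run. Let $S$ be a component of $Z^+$.*

*(i) If job $i$ changes $m_c$, $m'_c$ or $G_c$ for some $c\in S$, then $h_i\in S$.*

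*(ii) If $h_i\in S$, then every cache of $Z^+$ tested by $i$ lies in $S$, and $i$ is assigned within distance $(1+4|S|)r_i$ of $u_i$.*

*Proof.* If $i$ tests $c$, then every cache before $c$ on the path from $h_i$ to $c$ has refused $i$. Hence, if $c\in Z^+$, the caches $c$ and $h_i$ lie in one component. A job changes the three numbers only at caches that it has tested. This proves (i) and the first part of (ii).

If $h_i\in S$, the path from $h_i$ to the cache of $i$ has all its vertices but possibly the last in $S$. It therefore has at most $|S|$ edges. It lies in $R_i$, so each edge has length at most $4r_i$. ∎

Fix an admissible $J$ and a job $j\in J$. Let $Z$ and $Z'$ be the sets of caches that refuse some job in the runs on $J$ and $J-j$, respectively. Define
$$X_c=\max_{Q}\ \sum_{i\in Q}\big(\mathbf 1[h_i=c]-(1+\delta)z_i(c)\big),$$
where $Q$ ranges over the prefixes of $J-j$, including the empty one. Call a nonempty connected set $S$ *crowded* if
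$$\sum_{c\in S}X_c\ge\frac12\sum_{c\in S}(b_c-3).$$
Let $\nu(S)$ be the number of jobs of $J-j$ with first choice in $S$. Both notions depend only on the first choices of $J-j$.

**Lemma 4.** *Every component of $Z\cup Z'$ is crowded.*

*Proof.* Consider one of the two runs, and a component $S$ of its own refusing set. For $c\in S$, let $\tau_c$ be the last job that $c$ refuses. Let $\bar m_c,\bar F_c,\bar G_c$ be the values at that refusal, so that
$$\bar m_c+\bar G_c>b_c-1+(1+\delta)\bar F_c .$$
Let $\bar n_c$ count the jobs up to and including $\tau_c$ whose first choice is $c$. Let $q$ count the deferred jobs $i$ with $R_i\subseteq S$. A deferred job with mass on $S$ has its whole region in $S$, so $\sum_{c\in S}\bar G_c\le q$.

Each job $i$ counted by $q$ or by some $\bar m_c$ has $h_i\in S$, by Lemma 3. It also comes no later than $\tau_{h_i}$, because it was either refused at $h_i$ or accepted there before $\tau_{h_i}$. No job is counted twice. Thus
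$$\sum_{c\in S}\bar n_c\ \ge\ q+\sum_{c\in S}\bar m_c\ >\ \sum_{c\in S}\big(b_c-1+(1+\delta)\bar F_c\big).$$
Dropping the jobs $\tau_c$ and $j$ shows that $\bar n_c-(1+\delta)\bar F_c\le X_c+2$. Hence $\sum_{c\in S}X_c\ge\sum_{c\in S}(b_c-3)$.

Now let $S$ be a component of $Z\cup Z'$. The sets $S\cap Z$ and $S\cap Z'$ are unions of components of $Z$ and $Z'$, respectively. One of them carries at least half of $\sum_{c\in S}(b_c-3)$. Since every $X_c\ge0$, the set $S$ is crowded. ∎

Crowded sets are rare enough for a union bound in a tree of degree 3.

**Lemma 5.** *For each nonempty connected $S$, both $\Pr[S\text{ crowded}]$ and $\mathbf E\big[\nu(S)^2\,\mathbf 1[S\text{ crowded}]\big]$ are at most $40^{-|S|}$. Moreover, for each cache $c$,*
$$\sum_{S\ni c,\ S\text{ connected}}|S|\,40^{-|S|}<\frac1{24}.$$

*Proof.* Since $e^\delta-1\le\delta(1+\delta)$, the exponential of $\delta$ times the prefix sum defining $X_c$ is a supermartingale starting at 1. The maximal inequality gives $\Pr[X_c\ge x]\le e^{-\delta x}$, and so $\mathbf E\,e^{\delta X_c/2}\le2$.

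The indicators $\mathbf 1[h_i=c]$ are negatively associated [20]. In particular, for nonnegative nondecreasing functions of disjoint sets of them, the expected product is at most the product of the expectations. Markov's inequality now gives
$$\Pr[S\text{ crowded}]\le\prod_{c\in S}2e^{-\delta(b_c-3)/4}\le\prod_{c\in S}\frac{2}{(25K_c)^4}\le40^{-|S|}.$$

The variable $\nu(S)$ is a sum of independent indicators with mean $\mu\le\sum_{c\in S}K_c$. Therefore
$$\mathbf E\,\nu(S)^4\le\mu^4+6\mu^3+7\mu^2+\mu\le(\mu+2)^4\le\prod_{c\in S}(3K_c)^4 .$$
By Cauchy–Schwarz, the second quantity in the lemma is at most $(9\sqrt2/625)^{|S|}\le40^{-|S|}$.

A connected set of size $s$ containing $c$ is traced by a walk of length $2(s-1)$ from $c$, so there are at most $9^{s-1}$ such sets. Finally, $\sum_{s\ge1}s\,9^{s-1}40^{-s}=40/961<1/24$. ∎

**Theorem 1.** *Let $J$ be admissible and $j\in J$.*

*(a) In every outcome, $A_J$ puts at most $(1+\delta)K_c+b_c+2$ jobs on each cache $c$.*

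*(b) $\mathbf E\,d(u_j,A_J(j))\le2r_j$.*

*(c) Let $\Delta$ be the set of jobs $i\in J-j$ with $A_J(i)\ne A_{J-j}(i)$. Then*
$$\mathbf E\sum_{i\in\Delta}\max\{f_i(A_J(i)),\,f_i(A_{J-j}(i))\}\le\varphi_j .$$

*Proof.* Part (a) is Lemma 2. For the other parts we apply Lemma 3 to both runs, with $Z^+=Z\cup Z'$. A job whose first choice is outside $Z^+$ is assigned to that choice. Hence, by Lemma 4,
$$d(u_j,A_J(j))\le r_j+4r_j\sum_{S\ni h_j}|S|\,\mathbf 1[S\text{ crowded}].$$
Crowdedness is independent of $h_j$, so Lemma 5 gives (b).

For (c), call a pair $(i,c)$ with $i\in J-j$ a *split* if two conditions hold just before $i$ is processed: the runs agree on $m_c$ and $G_c$, and the inequality of step 1 holds in exactly one of them. The two values of $F_c$ differ by at most $z_j(c)$, and $\theta_{ic}$ is independent of both states. Given all first choices, $(i,c)$ is therefore a split with probability at most $2z_j(c)$.

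Let $S$ be a component of $Z^+$. Suppose that $h_j\notin S$, and that there is no split $(i,c)$ with $h_i\in S$ and $c\in S$. We claim that the runs treat all jobs with first choice in $S$ identically, and agree throughout on $m,m',G$ restricted to $S$.

We use induction along the job order. By Lemma 3(i), jobs with first choice outside $S$ do not change these numbers. Consider a job $i$ with $h_i\in S$ as it goes down its list. A cache outside $Z^+$ accepts it in both runs. A cache in $Z^+$ lies in $S$, and gives the same answer in both runs because there is no split. If $i$ is deferred, then $R_i\subseteq S$, and step 2 reads only $m'$ and $G$ on $R_i$. This proves the claim.

Every $i\in\Delta$ comes after $j$, so $\varphi_i\le\varphi_j$. Its first choice lies in some component $S$ of $Z^+$. By Lemma 3(ii), its term in the sum is at most
$$f_i(u_i)+(1+4|S|)r_i\le5|S|\varphi_j .$$
By the claim and Lemma 4, the whole sum is at most
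$$\sum_{S\text{ crowded}}5|S|\varphi_j\,\nu(S)\Big(\mathbf 1[h_j\in S]+\#\{\text{splits }(i,c):h_i\in S,\ c\in S\}\Big).$$
Given the first choices of $J-j$, the last factor has expectation at most $(1+2\nu(S))\,z_j(S)$. Since $\nu(1+2\nu)\le3\nu^2$, Lemma 5 bounds the expected sum by
$$15\varphi_j\sum_cz_j(c)\sum_{S\ni c}|S|\,40^{-|S|}\le\varphi_j .\qquad∎$$

## 3 The MULTI-PERIOD-PLACEMENT Problem

We are given periods $1,\dots,T$, a set $P$ of pages, and caches that start empty. Cache $c$ holds $k_c\ge1$ pages. Each user $u$ sits at a node and requests page $p_u$ in period $t_u$. Each page $p$ has a loading function $f_p$, for example $f_p(x)=w_p+d(s_p,x)$ for a server $s_p$ and an overhead $w_p\ge0$.

A *schedule* specifies the contents of every cache in every period. User $u$ pays the distance to the nearest cache holding $p_u$ in period $t_u$, and such a cache must exist. We also pay $f_p(c)$ whenever $p$ enters $c$. We assume that a schedule exists, and write OPT for the least total cost.

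### 3.1 Algorithm

Let $y_{pc}(t)$ be the fraction of page $p$ in cache $c$ in period $t$, with $y_{pc}(0)=y_{pc}(T+1)=0$. Let $x_{uc}$ be the fraction of user $u$ served by $c$. We solve the following relaxation, which is a linear program after the usual treatment of the maximum.

$$\text{Minimize}\quad\sum_{u,c}x_{uc}\,d(u,c)+\sum_{p,c,t}f_p(c)\max\{0,\ y_{pc}(t)-y_{pc}(t-1)\}$$

$$\begin{aligned}
x_{uc}&\le y_{p_uc}(t_u)&&\forall u,c\\
\textstyle\sum_cx_{uc}&=1&&\forall u\\
\textstyle\sum_py_{pc}(t)&\le k_c&&\forall c,t\\
x_{uc},\ y_{pc}(t)&\in[0,1]
\end{aligned}$$

Call the two parts of the optimal value $D$ and $L$, so that $D+L\le\mathrm{OPT}$. Fix $\delta\in(0,1/4]$, and let $D_u=\sum_cx_{uc}d(u,c)$. Let $r_u$ be $D_u/\delta$ rounded up to an integer power of 13, with $r_u=0$ if $D_u=0$. Then $\sum_ur_u\le13D/\delta$.

Let $B_u$ be the set of caches within distance $r_u$ of $u$. By Markov's inequality, $\sum_{c\in B_u}y_{p_uc}(t_u)\ge1-\delta$. An interval of periods $I\ni t_u$ is *steady* for $u$ if
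$$\sum_{c\in B_u}\min_{t\in I}y_{p_uc}(t)\ge1-2\delta .$$

We now create jobs, each with an interval of periods in which it is *alive*. We treat each page separately. Take its users in increasing order of $r_u$, breaking ties by increasing $t_u$. A job is named after the user that creates it, and $v$ below ranges over the existing jobs of this page.

- If some $v$ with $d(u,v)\le5r_u$ is alive at $t_u$, skip $u$.
- Otherwise create a job with center $u$, radius $r_u$ and loading function $f_{p_u}$. Its interval $I_u$ is a maximal steady interval containing $t_u$ and disjoint from every $I_v$ with $d(u,v)\le2r_u$. Such an interval exists, since $\{t_u\}$ qualifies. On $B_u$, let $z_u(c)$ be proportional to $\min_{t\in I_u}y_{p_uc}(t)$.

Let $J_t$ be the set of jobs, of all pages, alive in period $t$. Apply Section 2 with $K_c=k_c/(1-2\delta)$, using the same random choices in all periods. In period $t$, each cache stores the pages of the jobs that $A_{J_t}$ assigns to it.

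### 3.2 Analysis

**Lemma 6.** *Every $J_t$ is admissible. For every user $u$, some job $v\in J_{t_u}$ of page $p_u$ has $d(u,v)\le5r_u$ and $r_v\le r_u$.*

*Proof.* Suppose that jobs $v$ and $u$ of one page are alive together, and that $v$ was created first. Then $d(u,v)>2r_u\ge r_u+r_v$, so $B_u$ and $B_v$ are disjoint. For $t\in I_u$ we have $z_u(c)\le y_{p_uc}(t)/(1-2\delta)$. Summing over pages proves admissibility. The second statement follows from the skipping rule and the order of the users. ∎

It remains to bound the total price of the jobs. Let $I_u=[a_u,b_u]$. A *blocker* of $u$ is a previously created job of the same page within distance $2r_u$ of $u$. We call $u$ a *bridge* if some blocker is alive at $a_u-1$ and some blocker is alive at $b_u+1$. Otherwise $u$ is *free*. We first charge the free jobs to the movement of the fractional solution.

**Lemma 7.** $\displaystyle\sum_{u\text{ free}}\big(f_{p_u}(u)-r_u\big)\le4L/\delta$.

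*Proof.* Let $u$ be a free job of page $p$. One of the two one-period extensions of $I_u$ meets no blocker's interval, so by maximality it is not steady. The mass on $B_u$ at $t_u$ is at least $1-\delta$. Hence
$$\sum_{c\in B_u}\ \sum_{t=a_u}^{b_u+1}|y_{pc}(t)-y_{pc}(t-1)|>\delta .$$
On $B_u$ we have $f_p(c)\ge\max\{0,f_p(u)-r_u\}$. A term $(p,c,t)$ occurs only for jobs alive at $t-1$ or $t$ whose ball contains $c$. By disjointness there are at most two of them. Finally, $y$ starts and ends at zero, so
$$\sum_{p,c,t}f_p(c)\,|y_{pc}(t)-y_{pc}(t-1)|=2L .\qquad∎$$

A bridge may see no fractional movement at all. However, it closes a gap in time between nearby jobs, and only free jobs create new pieces to be joined.

**Lemma 8.** $\displaystyle\sum_{u\text{ bridge}}\big(f_{p_u}(u)-3r_u\big)\le2\sum_{u\text{ free}}f_{p_u}(u)$.

*Proof.* Fix a page, with loading function $f$. We go through the radii in increasing order, maintaining a partition of the jobs seen so far into *groups*. The *span* of a group is the union of its jobs' intervals. Its *weight* is the least value of $f$ on its centers. Before radius $r$ is treated, every group will have an interval as its span, and centers of diameter at most $r$.

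Let $u$ be a bridge of radius $r$, and let $v$ be a blocker alive at $b_u+1$. Since $I_v$ avoids $I_u$, we have $t_v>t_u$. But $v$ was created first, so $r_v<r$. Thus $v$ belongs to an existing group, which we call $g(u)$. All its members are within distance $3r$ of $u$. As $u$ was not skipped, none is alive at $t_u$. The span of $g(u)$ therefore starts in $(t_u,b_u+1]$.

Distinct bridges of radius $r$ have distinct groups. Indeed, suppose that $g(u)=g(u')$, with $u$ created first. Then $t_u\le t_{u'}$, and $t_{u'}$ precedes the start of the span, so $t_{u'}\le b_u$. Hence $u$ is alive at $t_{u'}$. Also $d(u,u')\le2r+r+2r$, so $u'$ would have been skipped.

Add each bridge $u$ of radius $r$ to $g(u)$. The span of this group is now an interval starting at $a_u$, and its weight is at least $f(u)-3r$. Make each free job of radius $r$ a new group. Every group now has diameter at most $3r$.

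For each of these bridges $u$, draw an arc from $g(u)$ to the group of a blocker alive at $a_u-1$. The start of the span strictly decreases along arcs, and each group has at most one outgoing arc. So the arcs form a rooted forest. Divide them by the parity of the depth of their tails, and choose the class whose tails have larger total weight. Its arcs form disjoint stars. Merge each star into one group.

Each merged span is an interval, since a tail contains $a_u$ and its head contains $a_u-1$. Every member of a tail is within distance $3r+2r$ of some member of the head. The merged diameter is therefore at most $5r+3r+5r=13r$. The next radius is at least $13r$, so the invariant is restored.

A merged group weighs no more than its head did. Merging thus lowers the total weight by at least $\frac12\sum(f(u)-3r)$, summed over the bridges of radius $r$. Adding a bridge never raises the total weight, and a free job $u$ raises it by $f(u)$. The total weight starts at zero and remains nonnegative. Summing over radii and pages proves the lemma. ∎

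**Theorem 2.** *For every $\varepsilon\in(0,1]$, MULTI-PERIOD-PLACEMENT (metric distances, equal-size pages, 1-Lipschitz loading functions, no user bound) has a randomized algorithm, running in expected polynomial time, with expected cost $O(1/\varepsilon)\cdot\mathrm{OPT}$. In every outcome and every period, cache $c$ holds at most $(1+\varepsilon)k_c+O(\varepsilon^{-1}\log(2/\varepsilon))$ pages.*

*Proof.* By Lemma 6 and Theorem 1(b), user $u$ has expected latency at most $7r_u$. The total expected latency is at most $91D/\delta$.

By Lemmas 7 and 8, the total price of the jobs satisfies
$$\sum_j\varphi_j\le12L/\delta+4\sum_ur_u\le(12L+52D)/\delta .$$
To bound the loading cost, start from $J_0=\emptyset$ and pass from $J_{t-1}$ to $J_t$ one job at a time, making removals before insertions. Every intermediate set is admissible, and none depends on the random choices. If a page enters cache $c$ in period $t$, then one of its jobs is inserted at $c$, or moved to $c$, in one of these steps.

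By Theorem 1(b), loading $j$ at its insertion costs at most $f_j(u_j)+2r_j\le2\varphi_j$ in expectation. By Theorem 1(c), its insertion and its removal each cause further loads of expected cost at most $\varphi_j$. The total expected cost is therefore at most
$$91D/\delta+4(12L+52D)/\delta\le300\,\mathrm{OPT}/\delta .$$

For memory, we have $(1+\delta)K_c\le(1+6\delta)k_c$. Since $K_c\le2k_c$ and $\ln x\le x$, we also have $\ln(25K_c)\le\ln(800/\delta^2)+\delta^2k_c/16$. Theorem 1(a) then gives at most $(1+7\delta)k_c+O(\delta^{-1}\log(1/\delta))$ pages. Take $\delta=\varepsilon/7$, where we may assume that $\varepsilon$ is rational.

There is at most one job per user. The random reals are compared only with rationals, so their bits can be drawn as needed. ∎

## 4 The USER-BOUNDED-PLACEMENT Problem

A schedule must now also assign each user to a cache holding its page, with at most $\mathit{cap}_u$ users per cache in each period. It has *blowup* $\beta$ if it exceeds the memory and user bounds by factors of at most $\beta$. In our instances all caches and users share one node and every load costs 1, so the cost is the number of loads.

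### 4.1 Reduction

We use the standard hardness of Label Cover [21, 22, 23]. Given a 3SAT formula of size $n$ and $\eta\in(0,1/2)$, one can construct in time $n^{O(\log(1/\eta))}$ a biregular bipartite graph $(V,W,E)$ with maps $\pi_{vw}:[R]\to[R]$ on its edges, where $R\le\eta^{-O(1)}$. A labeling $\sigma$ satisfies the edge $vw$ if $\pi_{vw}(\sigma(v))=\sigma(w)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than an $\eta$ fraction.

Given an integer $\beta\ge2$, choose a prime $m$ with $8\beta^2<m\le16\beta^2$, and set
$$\gamma=\tfrac14m^{-2\beta},\qquad\eta=\frac{\gamma^2}{2m^2},\qquad r=9m\lceil\ln(2mR)\rceil .$$
Identify $[R]$ with distinct points of $\mathbb F_m^{\lceil\log_mR\rceil}$, and let $\mathcal H$ be the set of affine maps from this space to $\mathbb F_m$. Then $|\mathcal H|\le m^2R$. The values of a random $h\in\mathcal H$ are uniform and pairwise independent.

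The caches are the elements of $\mathbb F_m$, and the pages are $P=W\times\mathcal H$. Each cache holds $|P|/m$ pages and serves $\mathit{cap}_u=4r/m$ users.

Call a tuple of pages $(w_1,h_1),\dots,(w_r,h_r)$ *balanced* if the $w_i$ have a common neighbor $v$ with the following property: for every $a\in[R]$, no value occurs more than $4r/m$ times among the $h_i(\pi_{vw_i}(a))$. A *pass* has one period for each balanced tuple, with one user for each entry. The instance consists of $M^4$ consecutive passes, where $M=r|P|^r$. Its size is $N\le4M^5$.

### 4.2 Analysis

**Lemma 9.** *If the formula is satisfiable, there is a schedule of cost $|P|$ that respects both bounds.*

*Proof.* Let $\sigma$ satisfy all edges, and keep page $(w,h)$ in cache $h(\sigma(w))$ throughout. Each cache gets $|P|/m$ pages. Taking $a=\sigma(v)$ in the definition of a balanced tuple gives the user bound. ∎

**Lemma 10.** *If the formula is unsatisfiable, every set $Q$ of at least $2\gamma|P|$ pages contains all the entries of some balanced tuple.*

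*Proof.* Let $Q_w=\{h:(w,h)\in Q\}$, and call $w$ *dense* if $|Q_w|\ge\gamma|\mathcal H|$. At least a $\gamma$ fraction of $W$ is dense. For dense $w$, call a label $b$ *skewed* if $\Pr_{h\in Q_w}[h(b)=c_b]>2/m$ for some value $c_b$.

Suppose $w$ has $\ell$ skewed labels, and let $Y(h)=\sum_{b\text{ skewed}}(\mathbf 1[h(b)=c_b]-1/m)$. Pairwise independence gives $\mathbf E_{\mathcal H}Y^2\le\ell/m$. The mean of $Y$ on $Q_w$ is at least $\ell/m$, so $\mathbf E_{\mathcal H}Y^2\ge\gamma\ell^2/m^2$. Thus $\ell\le m/\gamma$.

Let $g(v)$ be the fraction of the edges of $v$ that lead to dense vertices. Let $s(v)$ be the maximum, over $a\in[R]$, of the fraction that lead to a dense $w$ at which $\pi_{vw}(a)$ is skewed. Biregularity gives $\mathbf E_v\,g(v)\ge\gamma$.

Give each $v$ its maximizing label, and each $w$ a random skewed label if it has one. This satisfies an expected fraction of at least $(\gamma/m)\,\mathbf E_v\,s(v)$ of the edges. Hence $\mathbf E_v\,s(v)\le\eta m/\gamma=\gamma/(2m)$. Some $v$ therefore has $s(v)<g(v)/m$.

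Draw $r$ pages independently, each by choosing a random edge from this $v$ to a dense $w$ and then a random $h\in Q_w$. For fixed $a$ and $c$, one draw has $h(\pi_{vw}(a))=c$ with probability at most $1/m+2/m$. By the Chernoff bound, this happens more than $4r/m$ times with probability at most $e^{-r/(9m)}\le1/(2mR)$. There are $mR$ pairs $(a,c)$, so the tuple is balanced with probability at least $1/2$. ∎

**Theorem 3.** *Consider the task of finding, for each feasible instance of USER-BOUNDED-PLACEMENT, a schedule of cost at most $\sqrt N\cdot\mathrm{OPT}$. With any constant blowup, this is NP-hard. With blowup $(\log N)^{1/5}$, it has no randomized polynomial-time algorithm unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}\,n})$. Both statements hold with zero distances and unit loading costs.*

*Proof.* If the formula is satisfiable, Lemma 9 shows that such a schedule makes at most $\sqrt N\,|P|\le2M^{7/2}<M^4$ loads. We show that if the formula is unsatisfiable, no schedule with blowup $\beta$ makes fewer than $M^4$ loads. Checking the algorithm's output then decides satisfiability.

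Suppose that such a schedule exists. Some pass contains no load, so every copy used in that pass is present in its first period. There are at most $\beta|P|$ such copies. At least half of the pages therefore have at most $2\beta$ copies. There are at most $m^{2\beta}$ sets of $2\beta$ caches, so one of them contains all the copies of at least $2\gamma|P|$ pages.

By Lemma 10, some period of the pass requests only these pages. In that period some cache serves at least $r/(2\beta)$ users. Since $m>8\beta^2$, this exceeds $\beta\cdot\mathit{cap}_u$, a contradiction.

Finally, $\log|P|=O(\beta\log\beta\log n)$ and $r=O(\beta^3\log\beta)$. Both $N$ and the time of the reduction are thus at most $n^{O(\beta^4\log^2\beta)}$. This is polynomial for constant $\beta$. For $\beta=\lceil\log^2n\rceil$ it is quasi-polynomial, and $\log N\le\beta^5$ for large $n$. ∎

## 5 Extensions

### 5.1 Individual Latency

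The algorithm of Theorem 2 also protects each user separately. By Lemma 5, the first choice of a job lies in a crowded set of size at least $s$ with probability at most $\sum_{i\ge s}9^{i-1}40^{-i}\le4^{-s}$. By Lemmas 3, 4 and 6, for every integer $s\ge1$, user $u$ is therefore served within distance $(4s+2)r_u$ with probability at least $1-4^{-s}$.

### 5.2 Latency Bounds

In the spirit of MAXIMUM-LATENCY in [1], suppose that user $u$ must be served within distance $\lambda_u>0$ and that we minimize the loading cost alone. Assume that each $f_p$ is a constant $w_p$ and that there is no user bound.

Drop the latency term from the linear program, and set $x_{uc}=0$ when $d(u,c)>\lambda_u$. Let $r_u$ be $\lambda_u$ rounded up to a power of 13, and give each job of page $p$ the price $w_p$. The radius terms in our loading bounds came only from the variation of $f_p$, so they vanish. We obtain the memory bound of Theorem 2, with expected loading cost $O(1/\varepsilon)$ times optimal. The latency bounds hold in a relaxed sense: user $u$ is served within distance $13(4s+2)\lambda_u$ with probability at least $1-4^{-s}$.

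## 6 Open Problems

We do not know whether MULTI-PERIOD-PLACEMENT needs any extra memory for a constant approximation. A first step would be to remove the factor $1/\varepsilon$ from the cost. Our algorithm charges for distance to the server, but it does not handle hard bounds on update latency, arbitrary loading costs, or unequal page sizes. The rule of Section 2 needs no knowledge of future jobs, whereas Section 3 looks ahead to create them. It would be interesting to create the jobs online with only a constant loss.
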